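\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\FG}{\mathcal{FG}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Universality of functionally generated portfolios]{A short proof of universality\\for functionally generated portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the empirical distribution of consecutive market weights has an absolutely continuous limit. Wong proved that the growth rates of functionally generated portfolios then converge uniformly, that the distribution of wealth among them obeys a large deviation principle, and that a suitable mixture of them is asymptotically universal. We give an elementary proof of this theorem. The return of a portfolio lies between a forward and a backward difference quotient, and the second is the first composed with a volume-preserving map close to the identity. Their expectations are therefore close, uniformly over all portfolios. Neither the differentiability theory of concave functions nor compactness of the set of generating functions is needed.
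\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}
An investor who cannot tell which strategy in a family will do best may give each of them a share of her capital. For a finite family this costs nothing in long term growth rate. For an infinite family one needs control of the strategies that is uniform over the family. Wong \cite{W15} obtained such control for the functionally generated portfolios, which form an infinite dimensional family of possibly discontinuous maps. The purpose of this paper is to derive his theorem directly from the inequality that defines these portfolios.

\subsection{Stochastic portfolio theory}
Fix $n \geq 2$, and write $\Delta_n$ and $\overline{\Delta}_n$ for the open and closed unit simplices in $\mathbb{R}^n$. A {\it market} is a sequence $\{\mu(t)\}_{t \geq 0}$ in $\Delta_n$, where $\mu_i(t)$ is the share of stock $i$ in the total capitalization. A {\it portfolio} is a map $\pi: \Delta_n \to \overline{\Delta}_n$, and its value relative to the market is
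\begin{equation} \label{eqn:V}
V_{\pi}(t) = \prod_{s = 0}^{t - 1} \left( \pi(\mu(s)) \cdot \frac{\mu(s + 1)}{\mu(s)} \right),
\end{equation}
where vectors are divided coordinate by coordinate.

Functionally generated portfolios are due to Fernholz \cite{F02}. In the formulation of Pal and Wong \cite{PW16}, a concave function $\Phi: \Delta_n \to (0, \infty)$ {\it generates} $\pi$ if
\begin{equation} \label{eqn:fg}
\frac{\Phi(q)}{\Phi(p)} \leq \pi(p) \cdot \frac{q}{p}, \qquad p, q \in \Delta_n.
\end{equation}
Let $\FG$ be the set of portfolios that have a generating function, with the supremum metric.

\subsection{Universal portfolio theory}
Cover \cite{C91} showed that a wealth-weighted average of the constant portfolios grows as fast as the best of them in hindsight. Wong \cite{W15}, building on \cite{W14}, carried this over to $\FG$. Subsequent work treats Lipschitz portfolio maps and smooth generating functions \cite{CSW19}, markets given by rough paths \cite{ACLP23}, and priors on concave functions \cite{BW22}. Campbell and Wong \cite{CW22} prove a Wasserstein stability estimate for a smooth rank-based subfamily of $\FG$. For the whole of $\FG$, with no smoothness imposed, the proof in \cite{W15} is the only earlier one we know.

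\subsection{Summary of main results}
As in \cite[Assumption 2.1]{W15}, we assume throughout that for some $M > 1$ all the pairs $(\mu(t), \mu(t + 1))$ lie in
\[
\cS = \left\{ (p, q) \in \Delta_n \times \Delta_n : M^{-1} \leq q_i / p_i \leq M \text{ for all } i \right\}.
\]
Their empirical measures are
\[
\PP_t = \frac{1}{t} \sum_{s = 0}^{t - 1} \delta_{(\mu(s), \mu(s + 1))}.
\]
An {\it initial distribution} is a Borel probability measure $\nu_0$ on $\FG$, and $\supp(\nu_0)$ is the smallest closed set of full measure (see Remark \ref{rem:support}). The associated {\it wealth distributions} are
\begin{equation} \label{eqn:nu}
\nu_t(B) = \frac{1}{\widehat{V}(t)} \int_B V_{\pi}(t) \, d\nu_0(\pi), \quad \text{where} \quad \widehat{V}(t) = \int_{\FG} V_{\pi}(t) \, d\nu_0(\pi).
\end{equation}

\begin{definition}
The measures $\nu_t$ satisfy the {\it large deviation principle} (LDP) with rate $I: \FG \to [0, \infty]$ if $I$ is lower semicontinuous and, for all closed $F$ and open $G$,
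\[
\limsup_{t \to \infty} \frac{1}{t} \log \nu_t(F) \leq - \inf_F I, \qquad \liminf_{t \to \infty} \frac{1}{t} \log \nu_t(G) \geq - \inf_G I.
\]
\end{definition}

\begin{theorem}[{Wong \cite[Theorem 1.3]{W15}}] \label{thm:main}
Assume that $\PP_t \to \PP$ weakly, where $\PP$ is an absolutely continuous probability measure on $\Delta_n \times \Delta_n$.
\begin{itemize}
\item[(i)] (Glivenko--Cantelli property) As $t \to \infty$, $\frac{1}{t} \log V_{\pi}(t)$ converges to a limit $W(\pi)$, uniformly in $\pi \in \FG$.
\item[(ii)] (LDP) For every initial distribution $\nu_0$, the measures $\nu_t$ satisfy the LDP with rate
\[
I(\pi) = \begin{cases} \sup_{\supp(\nu_0)} W - W(\pi), & \pi \in \supp(\nu_0), \\ \infty, & \pi \notin \supp(\nu_0). \end{cases}
\]
\item[(iii)] (Universality) There is an initial distribution $\nu_0$, independent of the market, of $M$ and of $\PP$, such that $\sup_{\supp(\nu_0)} W = W^* := \sup_{\FG} W$. Cover's portfolio
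\[
\widehat{\pi}(t) = \int_{\FG} \pi(\mu(t)) \, d\nu_t(\pi)
\]
has relative value $\widehat{V}(t)$, and with $V^*(t) = \sup_{\pi \in \FG} V_{\pi}(t)$ we have
\[
\lim_{t \to \infty} \frac{1}{t} \log \widehat{V}(t) = \lim_{t \to \infty} \frac{1}{t} \log V^*(t) = W^*.
\]
Consequently $\frac{1}{t} \log \big( \widehat{V}(t) / V^*(t) \big) \to 0$.
\end{itemize}
\end{theorem}

The difficulty lies in (i), because the returns are discontinuous on sets that vary with $\pi$. The proof in \cite[Section 4]{W15} locates and isolates these sets. It draws on four results about concave functions: the description of $\pi$ by supergradients, differentiability almost everywhere, stability of superdifferentials \cite[Theorem 24.5]{R70}, and compactness of the set of normalized generating functions. They enter two covering arguments, one for a single portfolio and one for its neighbors. A general uniformity criterion such as that of \cite{BT67}, or a subsequence argument, can shorten the coverings, but this by itself leaves the four results in place.

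Our proof uses none of them. Put $\varphi = \log \Phi$ and $v = q - p$. For small $h > 0$, inequality \eqref{eqn:fg} gives
\begin{equation} \label{eqn:quotients}
\frac{\varphi(p + hv) - \varphi(p)}{h} \; \leq \; \pi(p) \cdot \frac{q}{p} - 1 \; \leq \; \frac{\varphi(p) - \varphi(p - hv)}{h}.
\end{equation}
For fixed $h$ the outer terms are equicontinuous as $\pi$ varies, so weak convergence applies to them. Moreover, {\it the right side is the left side evaluated at $(p - hv, v)$}. This shear preserves volume and does not depend on $\pi$. A change of variables moves it onto the density of $\PP$, which it changes little in $L^1$.

The ingredients are classical. Bounding a derivative by difference quotients is a basic device of convex analysis \cite[Section 23]{R70}. Proving uniform convergence through upper and lower bounds is the bracketing method; see \cite{B55} and, for weakly convergent measures, \cite{BM92}. Uniformity over equicontinuous families is due to Ranga Rao \cite{RR62}, and is reproved in the Appendix. What we add is the use of the shear to bound all the brackets at once. In deducing (ii) and (iii) we follow \cite{W15}, with the same Laplace argument and the same initial distribution.

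\section{Growth rates and wealth distributions} \label{sec:prelim}
\subsection{Growth rate and empirical measure}
For $t \geq 1$, formula \eqref{eqn:V} reads
\begin{equation} \label{eqn:Wt}
W_t(\pi) := \frac{1}{t} \log V_{\pi}(t) = \int \ell_{\pi} \, d\PP_t, \qquad \ell_{\pi}(p, q) := \log \left( \pi(p) \cdot \frac{q}{p} \right).
\end{equation}
Since $\pi(p) \cdot q / p$ is an average of the ratios $q_i / p_i$, we have $|\ell_{\pi}| \leq \log M$ on $\cS$. Hence $|W_t| \leq \log M$. Also $W_t$ is continuous on $\FG$, being a continuous function of finitely many values of $\pi$.

The hypothesis of Theorem \ref{thm:main} is in force from now on. The set $\cS$ is closed in $\Delta_n \times \Delta_n$ and carries every $\PP_t$. By the portmanteau theorem for closed sets, $\PP(\cS) = 1$ and $\PP_t \to \PP$ weakly on $\cS$.

\subsection{Cover's portfolio}
By \eqref{eqn:V} and \eqref{eqn:nu}, $\widehat{V}(0) = 1$ and
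\begin{equation} \label{eqn:cover}
\frac{\widehat{V}(t + 1)}{\widehat{V}(t)} = \int_{\FG} \pi(\mu(t)) \cdot \frac{\mu(t + 1)}{\mu(t)} \, d\nu_t(\pi) = \widehat{\pi}(t) \cdot \frac{\mu(t + 1)}{\mu(t)}.
\end{equation}
This is Cover's observation that $\widehat{V}$ is the relative value of $\widehat{\pi}$.

The support $K = \supp(\nu_0)$ will be used in two ways: $\nu_0(K) = 1$, and $\nu_0(U) > 0$ for every open $U$ that meets $K$. The latter holds because $K \setminus U$ is a closed proper subset of $K$.

\begin{remark} \label{rem:support}
Our definition of support is that of \cite[Section 2.3]{W15}, and presupposes that a smallest closed set of full measure exists. Although $\FG$ is not separable, this convention loses nothing. Suppose the intersection $K$ of all closed sets of full measure had $\nu_0(K) < 1$. Its complement is a countable union of closed sets, so one of these, say $F$, has $\nu_0(F) > 0$. Then $\nu_t(F) \geq M^{-2t} \nu_0(F)$, and no LDP with infinite rate outside $K$ could hold.
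\end{remark}

\section{Functionally generated portfolios} \label{sec:fgp}
For each $\pi \in \FG$ fix a generating function $\Phi_{\pi}$, scaled to equal $1$ at $(\frac{1}{n}, \ldots, \frac{1}{n})$, and put $\varphi_{\pi} = \log \Phi_{\pi}$. Throughout, $0 < h < 1/M$ and $v = q - p$.

\subsection{Difference quotients}
Let $H$ be the hyperplane $\{x \in \mathbb{R}^n : \sum_i x_i = 1\}$ and define a bijection of $H \times H$ by
\[
T_h(p, q) = (p - hv, \, q - hv).
\]
In the coordinates $(p, v)$ it is the shear $(p, v) \mapsto (p - hv, v)$, so it preserves Lebesgue measure. It maps $\cS$ into $\Delta_n \times \Delta_n$, because $p_i - hv_i \geq (1 - hM) p_i > 0$ and $q - hv$ is a convex combination of $p$ and $q$.

The truncated logarithm
\[
L(x) = \log \min \left\{ M, \max \{ M^{-1}, 1 + x \} \right\}, \qquad x \in \mathbb{R},
\]
is nondecreasing and Lipschitz, and $|L| \leq \log M$. For $p, q \in \Delta_n$ set
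\begin{equation} \label{eqn:f}
f_{\pi, h}(p, q) = L \left( \frac{\varphi_{\pi}(p + hv) - \varphi_{\pi}(p)}{h} \right).
\end{equation}
Since $T_h$ leaves $v$ unchanged, on $\cS$ we have
\begin{equation} \label{eqn:fT}
f_{\pi, h} \circ T_h (p, q) = L \left( \frac{\varphi_{\pi}(p) - \varphi_{\pi}(p - hv)}{h} \right).
\end{equation}

\begin{lemma} \label{lem:bracket}
For every $\pi \in \FG$,
\begin{equation} \label{eqn:bracket}
f_{\pi, h} \leq \ell_{\pi} \leq f_{\pi, h} \circ T_h \quad \text{on } \cS.
\end{equation}
For fixed $h$, the family $\cF_h = \{ f_{\pi, h}, \, f_{\pi, h} \circ T_h : \pi \in \FG \}$ is equicontinuous at each point of $\cS$.
\end{lemma}
\begin{proof}
Apply \eqref{eqn:fg} to the points $p$ and $p \pm hv$ and use $\log x \leq x - 1$:
\[
\varphi_{\pi}(p \pm hv) - \varphi_{\pi}(p) \leq \pi(p) \cdot \frac{p \pm hv}{p} - 1 = \pm h \left( \pi(p) \cdot \frac{q}{p} - 1 \right).
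\]
This is \eqref{eqn:quotients}. On $\cS$ we have $L(\pi(p) \cdot q/p - 1) = \ell_{\pi}(p, q)$, so applying $L$ gives \eqref{eqn:bracket}.

The right side of \eqref{eqn:fg} is at most $\max_i q_i / p_i$. Exchanging the two points as well, we get
\[
|\varphi_{\pi}(q) - \varphi_{\pi}(p)| \leq \max_i |\log q_i - \log p_i|, \qquad p, q \in \Delta_n.
\]
So the functions $\varphi_{\pi}$ are equicontinuous at each point of $\Delta_n$. As $L$ is Lipschitz, \eqref{eqn:f} and \eqref{eqn:fT} pass this property on to $\cF_h$.
\end{proof}

The next lemma is the only place where absolute continuity is used. Let $\rho$ be a density of $\PP$ on $H \times H$ that vanishes outside $\cS$, and put
\[
\epsilon(h) = (\log M) \, \| \rho \circ T_h^{-1} - \rho \|_{L^1}.
\]

\begin{lemma} \label{lem:gap}
We have $\epsilon(h) \to 0$ as $h \to 0$, and for every $\pi \in \FG$,
\[
\int_{\cS} (f_{\pi, h} \circ T_h - f_{\pi, h}) \, d\PP \leq \epsilon(h).
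\]
\end{lemma}
\begin{proof}
Extend $f_{\pi, h}$ by zero to $H \times H$. Since $T_h$ preserves Lebesgue measure, the integral equals $\int f_{\pi, h} \, (\rho \circ T_h^{-1} - \rho)$, which is at most $\epsilon(h)$. For the same reason, if $g$ is continuous with compact support in $H \times H$, then
\[
\| \rho \circ T_h^{-1} - \rho \|_{L^1} \leq 2 \| \rho - g \|_{L^1} + \| g \circ T_h^{-1} - g \|_{L^1}.
\]
The last term tends to $0$ with $h$ by dominated convergence, and such $g$ are dense in $L^1$.
\end{proof}

\subsection{Glivenko--Cantelli property}
\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The family $\cF_h$ is uniformly bounded and equicontinuous. By Lemma \ref{lem:rao}, for each fixed $h$,
\[
r_h(t) := \sup_{f \in \cF_h} \left| \int_{\cS} f \, d(\PP_t - \PP) \right| \to 0 \quad \text{as } t \to \infty.
\]
Integrate \eqref{eqn:bracket} against $\PP_t$ and apply Lemma \ref{lem:gap}. For all $\pi \in \FG$ this gives
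\begin{equation} \label{eqn:main}
- r_h(t) \; \leq \; W_t(\pi) - \int f_{\pi, h} \, d\PP \; \leq \; \epsilon(h) + r_h(t).
\end{equation}
Therefore
\begin{equation} \label{eqn:cauchy}
\sup_{\FG} |W_t - W_s| \leq \epsilon(h) + r_h(t) + r_h(s).
\end{equation}
Taking first $h$ small and then $s, t$ large, we see that $\{W_t\}$ is uniformly Cauchy on $\FG$. Hence it converges uniformly.
\end{proof}

Letting $t \to \infty$ in \eqref{eqn:main}, we record that
\begin{equation} \label{eqn:W}
0 \leq W(\pi) - \int f_{\pi, h} \, d\PP \leq \epsilon(h), \qquad \pi \in \FG.
\end{equation}

\subsection{LDP and universality}
\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $K = \supp(\nu_0)$. As a uniform limit of the $W_t$, the function $W$ is bounded and continuous. Since $K$ is closed, $I$ is lower semicontinuous. Put $R(t) = \sup_{\FG} |W_t - W|$ and
\[
\Lambda_t(B) = \frac{1}{t} \log \int_B e^{t W_t} \, d\nu_0,
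\]
with the convention $\log 0 = \sup \emptyset = -\infty$.

For every Borel set $B$ we have $\Lambda_t(B) \leq \sup_{B \cap K} W + R(t)$, because $\nu_0(K) = 1$. If $G$ is open and $c < \sup_{G \cap K} W$, the open set $U = G \cap \{W > c\}$ meets $K$. Thus $\nu_0(U) > 0$, and $\Lambda_t(G) \geq c - R(t) + \frac{1}{t} \log \nu_0(U)$. Since $R(t) \to 0$, it follows that
\begin{equation} \label{eqn:laplace}
\limsup_{t \to \infty} \Lambda_t(B) \leq \sup_{B \cap K} W, \qquad \liminf_{t \to \infty} \Lambda_t(G) \geq \sup_{G \cap K} W.
\end{equation}
The case $B = G = \FG$ says that
\begin{equation} \label{eqn:Vhat}
\lim_{t \to \infty} \frac{1}{t} \log \widehat{V}(t) = \sup_K W.
\end{equation}
Now $\frac{1}{t} \log \nu_t(B) = \Lambda_t(B) - \frac{1}{t} \log \widehat{V}(t)$ and $-\inf_B I = \sup_{B \cap K} W - \sup_K W$. Subtracting \eqref{eqn:Vhat} from \eqref{eqn:laplace} gives both bounds of the LDP.
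\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Under locally uniform convergence the continuous functions on $\Delta_n$ form a separable metrizable space, and hence so does the subset $\{\Phi_{\pi} : \pi \in \FG\}$. Take any $\pi_1, \pi_2, \ldots \in \FG$ whose generating functions are dense in this subset, and any $\lambda_k > 0$ with sum $1$. Let
\[
\nu_0 = \sum_{k = 1}^{\infty} \lambda_k \delta_{\pi_k}.
\]
This choice does not involve the market, and $K = \supp(\nu_0)$ contains every $\pi_k$.

Given $\pi \in \FG$, choose $\eta_j \in \{\pi_1, \pi_2, \ldots\}$ with $\Phi_{\eta_j} \to \Phi_{\pi}$. Then $f_{\eta_j, h} \to f_{\pi, h}$ pointwise by \eqref{eqn:f}. By \eqref{eqn:W} and bounded convergence,
\[
\sup_K W \geq \lim_{j \to \infty} \int f_{\eta_j, h} \, d\PP = \int f_{\pi, h} \, d\PP \geq W(\pi) - \epsilon(h).
\]
Letting $h \to 0$ shows that $\sup_K W = W^*$. By \eqref{eqn:cover}, Cover's portfolio has relative value $\widehat{V}(t)$, and $\frac{1}{t} \log \widehat{V}(t) \to W^*$ by \eqref{eqn:Vhat}. Finally $\frac{1}{t} \log V^*(t) = \sup_{\FG} W_t \to W^*$ by (i).
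\end{proof}

\section{Conclusion and further problems} \label{sec:conclusion}
The proof never examines where a portfolio is discontinuous, since \eqref{eqn:bracket} holds at every point of $\cS$. It integrates only continuous functions against $\PP$, so measurability of the maps $\pi$ plays no role either. It also separates the two sources of error at a finite horizon. Letting $s \to \infty$ in \eqref{eqn:cauchy} gives
\begin{equation} \label{eqn:finite}
\sup_{\pi \in \FG} \left| \frac{1}{t} \log V_{\pi}(t) - W(\pi) \right| \leq \inf_{0 < h < 1/M} \big( \epsilon(h) + r_h(t) \big),
\end{equation}
where $\epsilon(h)$ measures the regularity of the limiting density and $r_h(t)$ the speed of weak convergence. Wong \cite[Section 5]{W15} asks for a computable universal portfolio with a quantitative guarantee. We do not settle this question, but \eqref{eqn:finite} suggests the following form of it.

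\begin{problem}
Find a computable initial distribution for which $\frac{1}{t} \log \big( V^*(t) / \widehat{V}(t) \big)$ has an explicit bound in terms of $t$, $\epsilon(h)$ and $r_h(t)$, and determine the best possible rate.
\end{problem}

\appendix
\section{}
The following textbook fact is due to Ranga Rao \cite{RR62}; see also \cite[Section 11.3]{D02}. We include a proof by partition of unity to keep the paper self-contained.

\begin{lemma} \label{lem:rao}
Let $\PP_t \to \PP$ weakly on a separable metric space $X$. Let $\cF$ be a family of real functions on $X$ that is equicontinuous at each point, with $|f| \leq C$ for all $f \in \cF$. Then $\sup_{f \in \cF} \left| \int f \, d(\PP_t - \PP) \right| \to 0$.
\end{lemma}
\begin{proof}
Fix $\delta > 0$ and a dense sequence $\{x_j\}$ in $X$. By equicontinuity the functions
\[
g_j(x) = \max \Big\{ 0, \; \delta - \sup_{f \in \cF} |f(x) - f(x_j)| \Big\}
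\]
are continuous, and at each $x$ at least one of them is positive. For $N \geq 1$ put $u_0 = (1 + N \sum_{j = 1}^N g_j)^{-1}$ and $u_j = N g_j u_0$ for $1 \leq j \leq N$. These functions are continuous and nonnegative, and their sum is $1$. For $f \in \cF$ and $j \geq 1$ we have $|f - f(x_j)| < \delta$ wherever $u_j > 0$, so $|f - \sum_{j = 1}^N f(x_j) u_j| \leq \delta + C u_0$. Hence
\[
\sup_{f \in \cF} \left| \int f \, d(\PP_t - \PP) \right| \leq C \sum_{j = 1}^N \left| \int u_j \, d(\PP_t - \PP) \right| + 2 \delta + C \int u_0 \, d(\PP_t + \PP).
\]
As $t \to \infty$ the right side tends to $2 \delta + 2C \int u_0 \, d\PP$. As $N \to \infty$ we have $u_0 \to 0$ pointwise, so this integral tends to $0$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
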